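\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A near-optimal minimax algorithm for saddle point problems\\ over the simplex with nonsmooth coupling function}
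\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study saddle point problems whose coupling function is a weighted sum of $m$ nonsmooth convex Lipschitz functions on a Hilbert space, with weights in the unit simplex. As in the algorithm OGAProx of Bo\c{t}, Csetnek and Sedlmayer, the coupling function is accessed through its gradient in the weights and its proximal operator in the nonsmooth variable. We show that the familiar rate $\cO(1/K)$ is not optimal: $K$ oracle calls give an error of order $K^{-3/2}$, up to factors logarithmic in $m$ and $K$. This matches the deterministic lower bound for matrix games, so nonlinearity and nonsmoothness cost only logarithmic factors. Under strong convexity, or strong concavity relative to the entropy, the rate becomes $K^{-3}$. Under both, the square root of the condition number is replaced by its cube root. If the weighted sum can only be minimised, without a proximal term, the same method improves the classical rate $K^{-1/2}$ to $\ln(mK)/K$, which is again optimal up to the logarithm.

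\medskip\noindent
\textbf{Keywords:} saddle point problem, nonsmooth coupling, proximal oracle, oracle complexity, acceleration, minimax group fairness
\end{abstract}

\section{Introduction}

Minimising the largest of many convex functions is one of the basic saddle point problems. It includes learning with minimax group fairness \cite{Diana}, robust optimisation \cite{CLSS} and, through exact penalties, convex programming. Often one has a solver for \emph{weighted sums} of the functions, such as a training routine that accepts sample weights. The question is then how many times this solver has to be called.

If the solver minimises a weighted sum of $m$ functions, multiplicative weights reach accuracy $\eps$ with $\cO(\eps^{-2}\ln m)$ calls \cite{CLSS,Diana}. If it evaluates the proximal operator of the sum, one can do better. Bo\c{t}, Csetnek and Sedlmayer \cite{BCS}, building on \cite{CP,HA}, alternate this proximal step with an optimistic ascent step. Their algorithm OGAProx has the ergodic rate $\cO(1/K)$ without any smoothness in the minimisation variable, and they apply it to group fairness with the hinge loss. Nesterov's smoothing \cite{Nesterov}, applied to the dual problem with the entropy, needs $\cO(\eps^{-1}\sqrt{\ln m})$ such calls. To our knowledge this is the best earlier bound without polynomial dependence on $m$ or on the dimension.

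For \emph{bilinear} games between a Euclidean ball and a simplex, the exponent $1$ is now known to be suboptimal. Karmarkar, O'Carroll and Sidford \cite[Theorem 1.2]{KOS} solve them with $\tO(\eps^{-2/3})$ matrix-vector products, where $\tO$ hides logarithmic factors. Kornowski and Shamir \cite[Theorem 5.1]{KS} prove a matching deterministic lower bound; see \cite{WF} for randomised methods. The algorithm of \cite{KOS} learns an explicit model of the matrix. The exponent $2/3$ also appears in \cite{CJJS}, for a different subproblem, namely minimising a soft maximum of all the functions over a small ball. Another related development is the improvement of the classical rates for convex minimisation over the $\ell_1$-ball under Euclidean regularity \cite{BGMM,MG,MBGM,Loginov}. A main tool there is the Steiner point \cite{BKLLS,Sellke}.

These results do not cover nonsmooth coupling functions. There is no fixed matrix to learn, since every subgradient may jump between two iterates. For the same reason there is no evident Euclidean norm in which the dual function is regular. Smoothing the functions produces a gradient Lipschitz constant of order $1/\eps$, which leads back to $1/\eps$ iterations.

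We prove that $\tO(\eps^{-2/3})$ proximal calls suffice nevertheless. The method fits a linear model to each function along the trajectory. When the model of a convex function fits badly, Jensen's inequality for that function has a large slack at the averaged iterate. We construct an ascent step whose error is paid for by this slack, separately for each function.

After stating the problem, the algorithm and the results, we collect two auxiliary inequalities in Section~\ref{sec:prelim}. Section~\ref{sec:cc} treats the convex-concave setting, and Section~\ref{sec:strong} adds strong convexity or strong concavity. Lower bounds follow in Section~\ref{sec:lower} and applications in Section~\ref{sec:appl}.

\subsection{Problem description}

Let $\cH$ be a real Hilbert space, $m\ge2$, and $\Delta\subseteq\R^m$ the unit simplex. We consider
\begin{equation}\label{problem}
\min_{x\in\cH}\max_{y\in\Delta}\ \Psi(x,y):=\Phi(x,y)-g(y),
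\qquad \Phi(x,y):=h(x)+\ip{y}{F(x)},
\end{equation}
where $F=(f_1,\dots,f_m)$, under the following assumptions:
\begin{itemize}
\item each $f_i:\cH\to\R$ is convex and $L$-Lipschitz, with $L>0$;
\item $h:\cH\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous;
\item $g:\R^m\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, with $\dom g\subseteq\Delta$;
\item there is a saddle point $(x^*,y^*)$, and we know $z\in\cH$ and $R>0$ with $\norm{z-x^*}\le R$.
\end{itemize}
We write $P(x):=\max_{y\in\dom g}\Psi(x,y)$ and $P^*:=P(x^*)$, and call $x$ an \emph{$\eps$-solution} if $P(x)\le P^*+\eps$. When $g$ is the indicator function $\delta_\Delta$, we have $P=h+\max_if_i$.

The regulariser $g$ and the constant $L$ are known. An \emph{oracle call} returns one of the following:
\begin{itemize}
\item the values $h(x)$ and $F(x)$ at a chosen point $x$ (on $\dom h$ the latter is $\nabla_y\Phi(x,y)$);
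\item the point $\prox_{\tau\Phi(\cdot,y)}(x)=\argmin_u\{\tau\Phi(u,y)+\frac12\norm{u-x}^2\}$ for chosen $x$, $y\in\Delta$ and $\tau>0$.
\end{itemize}

\subsection{Algorithm}

Let $\omega(y):=\sum_iy_i\ln y_i$ on $\Delta$, and $\omega:=+\infty$ elsewhere. We call $Q$ \emph{admissible} if $Q=\omega+q$, where $q$ is proper, convex and lower semicontinuous with $\dom q\subseteq\Delta$.

The algorithm maintains an admissible function $Q_k$ and a linear model $A_k:\cH\to\R^m$ with rows $a_{k,i}\in\cH$. The symbol $\xi$ denotes a standard Gaussian vector in a finite-dimensional subspace containing all vectors with which it is paired. The choice of this subspace does not affect any expectation. Note that $\xi$ is only a variable of integration, and no iterate depends on it.

Given $\sigma,r>0$ and $\ell\ge1$, set
\[
\kappa:=\frac1{48},\qquad s:=\frac{\ell}{\kappa},\qquad \gamma:=\frac8{s^2},
\qquad\text{so that}\quad s\gamma=\frac1{6\ell}.
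\]
Choose an admissible $Q_0$ with $\dom g\subseteq\dom Q_0$, and start with
\[
A_0=0,\qquad y_0\in\argmax_y\{\ip{y}{F(z)}-g(y)\},\qquad x_0=\prox_{\tau_0\Phi(\cdot,y_0)}(z).
\]
For $k\ge1$, the \emph{Smoothed Optimistic Ascent--Proximal Point} algorithm (SOAProx) computes
\begin{align}
y_k&=\E\Big[\argmax_{y}\big\{\sigma\tau_k\Psi(x_{k-1},y)+s\ip{y}{A_{k-1}\xi}-Q_{k-1}(y)\big\}\Big],\label{alg-y}\\
x_k&=\prox_{\tau_k\Phi(\cdot,y_k)}(x_{k-1}).\label{alg-x}
\end{align}
It then forms the scaled increments and the error of the model,
\begin{align*}
c_k&:=\tfrac{\tau_k}{r}(x_k-x_{k-1}),& w_k&:=\sigma\tau_k\big(F(x_k)-F(x_{k-1})\big),\\
b_k&:=\sigma\tau_k\big(h(x_k)-h(x_{k-1})\big),& e_k&:=w_k-A_{k-1}c_k.
\end{align*}
With $\Pi$ the projection onto the ball of radius $2\kappa$ about the origin, it updates
\begin{align}
\tilde a_{k,i}&=a_{k-1,i}+\gamma e_{k,i}c_k,\qquad a_{k,i}=\Pi(\tilde a_{k,i}),\qquad d_{k,i}=\norm{\tilde a_{k,i}-a_{k,i}},\label{alg-A}\\
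Q_k(y)&=Q_{k-1}(y)-\sigma\tau_k\Psi(x_k,y)+\tfrac16\big|\ip{y}{w_k}+b_k\big|+\ip{y}{2e_k^2+s\ell d_k}.\label{alg-Q}
\end{align}
Squares of vectors are taken componentwise. The last term in \eqref{alg-Q} lowers the weight of functions that are modelled badly. The absolute value allows the weights of the ergodic average to be adjusted at the end. This average $\hat x_K$ is defined in \eqref{output}, and the step sizes $\tau_k>0$ are chosen in Section~\ref{sec:steps}.

Step \eqref{alg-x} is that of OGAProx. Step \eqref{alg-y} is a Gaussian, entropy-regularised relative of the functional Steiner point \cite{Sellke}. Penalising squared prediction errors coordinate by coordinate comes from online learning \cite{CMS,SL}, and \eqref{alg-A} is the least mean squares rule \cite{CLW} followed by a projection.

\subsection{Contribution}

We prove the following results for problem \eqref{problem}.
\begin{enumerate}
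\item An $\eps$-solution can be found with $\tO\big((LR/\eps)^{2/3}\big)$ oracle calls (Theorem~\ref{thm:main}).
\item If $P$ is $\mu$-strongly convex, or $g$ is $\nu$-strongly convex relative to $\omega$, or both, then up to logarithmic factors
\[
\Big(\frac{L^2}{\mu\eps}\Big)^{1/3},\qquad \Big(\frac{L^2R^2}{\nu\eps}\Big)^{1/3},\qquad \Big(\frac{L^2}{\mu\nu}\Big)^{1/3}
\]
calls suffice, respectively (Theorem~\ref{thm:strong}). The classical exponent is $1/2$ in each case.
\item If $\dom h$ has diameter at most $D$, then $\tO(LD/\eps)$ plain minimisations of $\Phi(\cdot,y)$ suffice (Theorem~\ref{thm:min}). The classical exponent is $2$.
\item None of these exponents can be lowered by a deterministic method (Section~\ref{sec:lower}).
\end{enumerate}
The upper bounds are the new part, while the lower bounds adapt known constructions. All bounds count oracle calls. The ascent step needs much more arithmetic than that of OGAProx (Remark~\ref{rem:sampling}). The results are of interest for large $m$, since for small $m$ one can apply a cutting plane method to the dual problem.

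\section{Preliminaries}\label{sec:prelim}

For $y\in\Delta$ and $p=\prox_{\tau\Phi(\cdot,y)}(u)$, strong convexity of the proximal subproblem gives
\begin{equation}\label{prox1}
\tau\big(\Phi(p,y)-\Phi(x,y)\big)\le\tfrac12\big(\norm{x-u}^2-\norm{x-p}^2-\norm{p-u}^2\big)\quad\forall x\in\dom h.
\end{equation}
Adding two instances of \eqref{prox1} yields, for $y,y'\in\Delta$,
\begin{equation}\label{prox2}
\norm{\prox_{\tau\Phi(\cdot,y)}(u)-\prox_{\tau\Phi(\cdot,y')}(u)}\le\tau L\norm{y-y'}_1 .
\end{equation}
We also use that proximal operators are nonexpansive and that $\tau\mapsto\norm{\prox_{\tau\Phi(\cdot,y)}(u)-u}/\tau$ is nonincreasing \cite[Chapter 23]{BC}.

Let $\KL(y,y'):=\sum_iy_i\ln(y_i/y_i')$. Pinsker's inequality states that $\KL(y,y')\ge\frac12\norm{y-y'}_1^2$ on $\Delta\times\Delta$. For admissible $Q$, the conjugate $Q^*(\theta)=\max_y\{\ip{y}{\theta}-Q(y)\}$ is finite, convex and continuously differentiable, and $\nabla Q^*(\theta)\in\Delta$ is the unique maximiser. The first lemma is standard.

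\begin{lemma}\label{lem:entropy}
Let $Q$ be admissible, $\theta\in\R^m$ and $y^0=\nabla Q^*(\theta)$.
\begin{itemize}
\item[(a)] For all $y\in\dom Q$ we have $\ip{y}{\theta}-Q(y)\le Q^*(\theta)-\KL(y,y^0)$.
\item[(b)] If $\norm{v}_\infty\le\frac12$, then $Q^*(\theta+v-v^2)\le Q^*(\theta)+\ip{y^0}{v}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $J:=Q-\ip{\cdot}{\theta}$ and $y^t:=(1-t)y^0+ty$ for $0<t<1$. The identity
\[
\omega(y^t)=(1-t)\omega(y^0)+t\omega(y)-(1-t)\KL(y^0,y^t)-t\KL(y,y^t)
\]
and the convexity of $J-\omega$ give $J(y^0)\le J(y^t)\le(1-t)J(y^0)+tJ(y)-t\KL(y,y^t)$. Hence $\KL(y,y^t)\le J(y)-J(y^0)$, and (a) follows as $t\to0$.

For (b) we use $v_i-v_i^2\le\ln(1+v_i)$ and the concavity of the logarithm. For $y\in\dom Q$ they give
\[
\ip{y}{v-v^2}-\KL(y,y^0)\le\sum_{i:\,y_i>0}y_i\ln\frac{y_i^0(1+v_i)}{y_i}\le\ln\big(1+\ip{y^0}{v}\big)\le\ip{y^0}{v}.
\]
Add (a) and maximise over $y$.
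\end{proof}

Let $Z$ be a standard normal variable with density $\varphi$. From $\E[Z\mathbf 1_{Z\ge t}]=\varphi(t)$ we obtain
\begin{equation}\label{tails}
\Prob(Z>\ell)\le\varphi(\ell)\quad\text{and}\quad\E(Z-\ell)_+\le\varphi(\ell)\qquad\text{for }\ell\ge1 .
\end{equation}
The next lemma shows that a slight contraction of a Gaussian compensates the second order effect of a shift. It needs no bound on second derivatives.

\begin{lemma}\label{lem:gauss}
Let $\psi:\R\to\R$ be convex, differentiable and $M$-Lipschitz, and let $0<\rho\le\frac14$. Then
\[
\E\psi\big((1-4\rho^2)Z+\rho\big)\le\E\psi(Z)+\rho\,\E\psi'(Z)+2\rho M\,\Prob\big(Z>\tfrac1{8\rho}\big).
\]
\end{lemma}

\begin{proof}
Let $Z':=(1-4\rho^2)Z+\rho$. By convexity, $\psi(Z')-\psi(Z)\le\rho(1-4\rho Z)\psi'(Z')$. It therefore suffices to prove that
\[
I(\psi'):=\E\big[(1-4\rho Z)\psi'(Z')-\psi'(Z)\big]\le2M\,\Prob\big(Z>\tfrac1{8\rho}\big).
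\]
The functional $I$ is linear and vanishes on constants. Up to a constant, $\psi'$ is an integral of step functions $\mathbf 1_{[u,\infty)}$ against a positive measure of mass at most $2M$. By Fubini's theorem it is enough to show that $I(\mathbf 1_{[u,\infty)})\le\Prob(Z>\frac1{8\rho})$ for every $u$. Writing $u=(1-4\rho^2)t+\rho$, we have
\[
I(\mathbf 1_{[u,\infty)})=\int_t^u\varphi(v)\,dv-4\rho\,\varphi(t).
\]
If $t\ge-\frac1{4\rho}$, then $u-t=\rho-4\rho^2t\le2\rho$. For $t\le v\le t+2\rho$ we have $\varphi(v)\le\varphi(t)e^{-t(v-t)}\le e^{1/2}\varphi(t)\le2\varphi(t)$, so the expression is nonpositive. If $t<-\frac1{4\rho}$, then $u<-\frac1{4\rho}+2\rho\le-\frac1{8\rho}$, and the expression is at most $\Prob(Z<u)\le\Prob(Z>\frac1{8\rho})$.
\end{proof}

\section{Convex-concave setting}\label{sec:cc}

We first analyse the ascent step under a condition on the step sizes. We then show how to meet this condition with large steps, and derive the rates.

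\begin{assumption}\label{A1}
We have $\sigma Lr\le\kappa$, and for $1\le k\le K$
\[
\tau_k\le2\tau_{k-1}\qquad\text{and}\qquad\tau_k\norm{x_k-x_{k-1}}\le r.
\]
\end{assumption}

\subsection{Preliminary considerations}

In this subsection $x_0,\dots,x_K$ are \emph{arbitrary} points of $\dom h$ satisfying Assumption~\ref{A1}. Only \eqref{alg-y}, \eqref{alg-A} and \eqref{alg-Q} are used, and $x_k$ may depend on $y_k$ in any way. Every $Q_k$ is admissible. Since $\norm{a_{k-1,i}}\le2\kappa$, we have
\begin{equation}\label{sizes}
\norm{c_k}\le1,\qquad\norm{w_k}_\infty\le\kappa,\qquad\norm{e_k}_\infty\le3\kappa,\qquad\norm{d_k}_\infty\le3\kappa\gamma .
\end{equation}
We work with the energy
\[
\cE_k:=\E\,Q_k^*(sA_k\xi).
\]

\begin{proposition}\label{prop:energy}
For $1\le k\le K$ we have $y_k\in\dom g$ and
\[
\cE_k\le\cE_{k-1}+\sigma\tau_k\Psi(x_k,y_k)+me^{-\ell^2/2}.
\]
\end{proposition}

\begin{proof}
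We drop the index $k$ from $c,w,b,e,d,a_i,\tilde a_i$ and write $A:=A_{k-1}$. Let $V$ be the conjugate of the admissible function $Q_{k-1}-\sigma\tau_k\Psi(x_{k-1},\cdot)$, and set
\[
\theta:=sA\xi,\qquad Y:=\nabla V(\theta),\qquad v:=Ac,\qquad\zeta:=\ip{c}{\xi}.
\]
Thus $y_k=\E Y$ and $w=v+e$.

\emph{Step 1: the optimistic term.} Since $Y$ attains the maximum defining $V(\theta)$, we have $V(\theta)\le Q_{k-1}^*(\theta)+\sigma\tau_k\Psi(x_{k-1},Y)$. Jensen's inequality gives
\begin{equation}\label{step1}
\E V(\theta)\le\cE_{k-1}+\sigma\tau_k\Psi(x_{k-1},y_k).
\end{equation}
The left side is finite, so $y_k\in\dom g$.

\emph{Step 2: the change of the model.} Put $X_1:=s\sum_i(\ip{a_i-\tilde a_i}{\xi}-\ell d_i)_+$. By \eqref{alg-A} and $s\gamma=1/(6\ell)$, every $y\in\Delta$ satisfies
\[
\ip{y}{sA_k\xi-s\ell d}\le\ip{y}{\theta+\tfrac{\zeta}{6\ell}(w-v)}+X_1 .
\]
Let $\bar\zeta$ be the projection of $\zeta$ onto $[-\ell,\ell]$. Bounding $\frac16|t|$ from below by $\frac{\bar\zeta}{6\ell}t$ gives
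\[
\frac{\zeta}{6\ell}\ip{y}{w}-\frac16\big|\ip{y}{w}+b\big|\le X_2:=\frac{\kappa|\zeta-\bar\zeta|-\bar\zeta b}{6\ell}.
\]
The variable $\ip{a_i-\tilde a_i}{\xi}$ has the law of $d_iZ$, and $\E\bar\zeta=0$. Hence \eqref{tails} and \eqref{sizes} imply
\begin{equation}\label{errors}
\E X_1\le\frac{m\varphi(\ell)}{96},\qquad\E X_2\le\frac{\varphi(\ell)}{144}.
\end{equation}
On $\dom g$ we have
\begin{equation}\label{increment}
\sigma\tau_k\Psi(x_k,y)=\sigma\tau_k\Psi(x_{k-1},y)+\ip{y}{w}+b .
\end{equation}
We insert these relations into \eqref{alg-Q}, maximise over $y$ and use the convexity of $V$. This gives
\begin{equation}\label{step2}
\begin{split}
Q_k^*(sA_k\xi)&\le V\big(\theta-\tfrac{\zeta}{6\ell}v+w-2e^2\big)+b+X_1+X_2\\
&\le\tfrac12V\big(\theta+2e-4e^2\big)+\tfrac12V\big(\theta+(2-\tfrac{\zeta}{3\ell})v\big)+b+X_1+X_2 .
\end{split}
\end{equation}

\emph{Step 3: the part missed by the model.} As $\norm{2e}_\infty\le\frac12$, Lemma~\ref{lem:entropy}(b) yields
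\begin{equation}\label{step3}
\E V(\theta+2e-4e^2)\le\E V(\theta)+2\ip{y_k}{e}.
\end{equation}

\emph{Step 4: the part predicted by the model.} We claim that
\begin{equation}\label{step4}
\E V\big(\theta+(2-\tfrac{\zeta}{3\ell})v\big)\le\E V(\theta)+2\ip{y_k}{v}+\tfrac16\varphi(\ell).
\end{equation}
This is clear if $c=0$. Otherwise let $\hat c:=c/\norm c$ and decompose $\xi=\xi'+Z\hat c$, where $\xi'\perp\hat c$ is independent of $Z$. For fixed $\xi'$ define
\[
\psi(t):=V(sA\xi'+tsA\hat c),\qquad\rho:=\frac{2\norm c}{s}\le\frac1{24\ell}.
\]
The function $\psi$ is convex, differentiable and Lipschitz with constant $M=2\kappa s=2\ell$. Since $\frac1{3\ell}=\frac{16}{s}$, we have
\[
V\big(\theta+(2-\tfrac{\zeta}{3\ell})v\big)=\psi\big((1-4\rho^2)Z+\rho\big),\qquad
V(\theta)=\psi(Z),\qquad\rho\psi'(Z)=2\ip{Y}{v}.
\]
Moreover $2\rho M\le\frac16$ and $\frac1{8\rho}\ge\ell$. Lemma~\ref{lem:gauss}, \eqref{tails} and integration over $\xi'$ prove \eqref{step4}.

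Taking expectations in \eqref{step2} and using \eqref{errors}, \eqref{step3} and \eqref{step4}, we obtain
\[
\cE_k\le\E V(\theta)+\ip{y_k}{w}+b+me^{-\ell^2/2}.
\]
Now apply \eqref{step1} and \eqref{increment}.
\end{proof}

Next we bound the total penalty imposed on the $i$-th function,
\[
\pi_i:=\sum_{k=1}^K\big(2e_{k,i}^2+s\ell d_{k,i}\big).
\]
The argument is the usual one for least mean squares \cite{CLW}.

\begin{lemma}\label{lem:lms}
For every $i$ and every $p\in\cH$ with $\norm p\le\kappa$,
\[
\pi_i\le\frac{s^2}2\norm p^2+4\sum_{k=1}^K\big(w_{k,i}-\ip{p}{c_k}\big)^2 .
\]
\end{lemma}

\begin{proof}
We drop the index $i$ and put $E_k:=w_k-\ip{p}{c_k}$, so that $\ip{a_{k-1}-p}{c_k}=E_k-e_k$. Since $\norm{c_k}\le1$ and $\gamma\le\frac12$,
\[
\norm{\tilde a_k-p}^2-\norm{a_{k-1}-p}^2\le2\gamma e_k(E_k-e_k)+\gamma^2e_k^2\le\gamma E_k^2-\tfrac\gamma2e_k^2 .
\]
If $d_k>0$, then $a_k=2\kappa u$ and $\tilde a_k=(2\kappa+d_k)u$ for a unit vector $u$. Hence
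\[
\norm{\tilde a_k-p}^2-\norm{a_k-p}^2=4\kappa d_k+d_k^2-2d_k\ip{u}{p}\ge2\kappa d_k,
\]
and this bound is trivial if $d_k=0$. Telescoping gives $\sum_k(\frac\gamma2e_k^2+2\kappa d_k)\le\norm p^2+\gamma\sum_kE_k^2$. Multiply by $s^2/2$.
\end{proof}

We can now define the output. Let $\alpha\in[-\frac16,\frac16]^K$ minimise the finite convex function
\[
W(\alpha):=\max_{y\in\dom g}\Big\{\sum_{k=1}^K\Big(\sigma\tau_k\Psi(x_k,y)+\alpha_k\big(\ip{y}{w_k}+b_k\big)\Big)-\ip{y}{\pi}-Q_0(y)\Big\}.
\]
This requires no oracle call. With the conventions $\alpha_0:=0$ and $\alpha_{K+1}\tau_{K+1}:=0$, put
\begin{equation}\label{output}
\begin{gathered}
\lambda_k:=(1+\alpha_k)\tau_k-\alpha_{k+1}\tau_{k+1},\qquad T_K:=\sum_{k=0}^K\tau_k,\\
\hat x_K:=\frac1{T_K}\sum_{k=0}^K\lambda_kx_k,\qquad\hat y_K:=\frac1{T_K}\sum_{k=0}^K\tau_ky_k .
\end{gathered}
\end{equation}
We have $\sum_k\lambda_k=T_K$, and Assumption~\ref{A1} gives $\lambda_k\ge\tau_k/2$. Thus $\hat x_K$ is a convex combination of the iterates. All our upper bounds follow from the next estimate.

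\begin{theorem}\label{thm:core}
Under Assumption~\ref{A1}, every $y\in\dom g$ satisfies
\[
T_K\Psi(\hat x_K,y)\le\tau_0\Psi(x_0,y)+\sum_{k=1}^K\tau_k\Psi(x_k,y_k)
+\frac{Q_0(y)-\min Q_0+Kme^{-\ell^2/2}}{\sigma}+\frac\sigma2(sLr)^2 .
\]
\end{theorem}

\begin{proof}
The case $K=0$ is trivial, so let $K\ge1$. The expression in the definition of $W$ is affine in $\alpha$, and concave and upper semicontinuous in $y$. Its minimum over the compact cube equals $-Q_K(y)$. By the minimax theorem \cite{Sion} and Jensen's inequality, the minimiser $\alpha$ satisfies
\[
W(\alpha)=Q_K^*(0)\le\cE_K .
\]
We bound $\cE_K$ by Proposition~\ref{prop:energy}, noting that $\cE_0=-\min Q_0$. In view of \eqref{increment} and the definition of $\lambda_k$, we obtain
\begin{equation}\label{core1}
\sum_{k=0}^K\lambda_k\Psi(x_k,y)-\frac{\ip{y}{\pi}}\sigma
\le\tau_0\Psi(x_0,y)+\sum_{k=1}^K\tau_k\Psi(x_k,y_k)+\frac{Q_0(y)-\min Q_0+Kme^{-\ell^2/2}}{\sigma}.
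\end{equation}

It remains to absorb $\pi$. Fix $i$ and $u\in\partial f_i(\hat x_K)$, and define
\[
\beta_k:=f_i(x_k)-f_i(\hat x_K)-\ip{u}{x_k-\hat x_K}\ge0,\qquad p:=\sigma ru .
\]
Then $\norm p\le\sigma Lr\le\kappa$. The residual
\[
w_{k,i}-\ip{p}{c_k}=\sigma\tau_k(\beta_k-\beta_{k-1})
\]
has absolute value at most $2\kappa$ by \eqref{sizes}. Its square is therefore at most $2\kappa\sigma\tau_k(\beta_k+\beta_{k-1})$. Using $\tau_k\le2\tau_{k-1}$, $24\kappa=\frac12$ and $\lambda_k\ge\tau_k/2$, we get
\[
4\sum_{k=1}^K\big(w_{k,i}-\ip{p}{c_k}\big)^2\le24\kappa\sigma\sum_{k=0}^K\tau_k\beta_k\le\sigma\sum_{k=0}^K\lambda_k\beta_k .
\]
Since $\sum_k\lambda_k(x_k-\hat x_K)=0$, Lemma~\ref{lem:lms} gives
\[
\frac{\pi_i}\sigma\le\frac\sigma2(sLr)^2+\sum_{k=0}^K\lambda_kf_i(x_k)-T_Kf_i(\hat x_K).
\]
We average these inequalities with the weights $y$ and use the convexity of $h$. The result is
\[
T_K\Psi(\hat x_K,y)\le\sum_{k=0}^K\lambda_k\Psi(x_k,y)-\frac{\ip{y}{\pi}}\sigma+\frac\sigma2(sLr)^2,
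\]
which together with \eqref{core1} proves the claim.
\end{proof}

\subsection{Fulfilment of step size assumptions}\label{sec:steps}

Fix $\eps>0$ and a number $S>0$ such that
\begin{equation}\label{S}
Q_0(y^*)-\min Q_0\le S^2\le\ln m .
\end{equation}
The choice $Q_0=\omega$, $S^2=\ln m$ is always possible. Another one will be used in Section~\ref{sec:strong}. Set
\[
\sigma:=\frac{S^2}{R^2},\quad r:=\frac{R^2}{sLS},\quad\tau_0:=\frac R{2L},\quad T:=\frac{4R^2}\eps,\quad
N:=\Big\lceil\log_2\Big(1+\frac T{\tau_0}\Big)+4\Big(\frac{TR}r\Big)^{2/3}\Big\rceil .
\]
Here $T/\tau_0=8LR/\eps$ and $TR/r=192\,\ell SLR/\eps$, so $N$ grows at most linearly in $\ell$. We take for $\ell$ the smallest integer with
\[
\ell\ge\max\{1,S\}\qquad\text{and}\qquad Nme^{-\ell^2/2}\le S^2 .
\]
Writing $n:=m+LR/\eps+1/S$, we have $\ell=\cO(\sqrt{\ln n})$. All constants in $\cO$ are absolute. These choices ensure that
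\begin{equation}\label{budget}
\sigma Lr=\frac{\kappa S}{\ell}\le\kappa,\qquad\frac\sigma2(sLr)^2=\frac{R^2}2,\qquad\frac{Nme^{-\ell^2/2}}\sigma\le R^2 .
\end{equation}

The expectation in \eqref{alg-y} need not be computed exactly. In \eqref{alg-x} we allow $y_k$ to be replaced by any $\tilde y_k\in\Delta$ with
\[
\norm{\tilde y_k-y_k}_1\le\vartheta:=\min\Big\{\frac{R^2}{18LT(R+2LT)},\ \frac r{64LT^2}\Big\}.
\]

The step size is found by a search in the spirit of Monteiro and Svaiter \cite{MS}, as is also done in \cite{KOS}. For a trial value $\tau$ of $\tau_k$, let $y(\tau)$, $\tilde y(\tau)$ and $x(\tau)$ be the resulting points, and put
\[
\chi(\tau):=\tau\norm{x(\tau)-x_{k-1}}.
\]
If $\chi(2\tau_{k-1})\le r$, we accept $\tau_k=2\tau_{k-1}$. Otherwise we bisect $[0,2\tau_{k-1}]$. A midpoint becomes the new left endpoint if $\chi<r/2$, becomes the new right endpoint if $\chi>r$, and is accepted otherwise. Accepted steps satisfy Assumption~\ref{A1}. The algorithm stops at the first $K$ with $T_K\ge T$.

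\begin{proposition}\label{prop:estimate}
Suppose that the algorithm has generated $x_0,\dots,x_K$, where $K\le N$. For all $y\in\dom g$ and all $x\in\dom h$ with $\norm{x-z}\le R$,
\begin{equation}\label{master}
T_K\big(\Psi(\hat x_K,y)-\Psi(x,\hat y_K)\big)+\frac12\norm{x-x_K}^2+\frac12\sum_{k=1}^K\norm{x_k-x_{k-1}}^2
\le3R^2+\frac{Q_0(y)-\min Q_0}\sigma .
\end{equation}
Moreover, $T_K<T$ implies $K<N$.
\end{proposition}

\begin{proof}
The point $x^*$ is a fixed point of $\prox_{\tau\Phi(\cdot,y^*)}$ for every $\tau>0$. Nonexpansiveness and \eqref{prox2} therefore give $\norm{x_k-x^*}\le R+2LT_k$. For $k\ge1$ we have $T_{k-1}<T$, hence $T_k<3T$ and $\norm{x-x_k}\le3(R+2LT)$.

Apply \eqref{prox1} to each proximal step. Passing from $\tilde y_k$ to $y_k$ in these inequalities costs in total at most
\[
\sum_{k=1}^K\tau_kL\vartheta\norm{x-x_k}\le9LT(R+2LT)\vartheta\le\frac{R^2}2 .
\]
Summing, and using the concavity of $\Psi(x,\cdot)$ and $\norm{x-z}\le R$, we find
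\[
\sum_{k=0}^K\tau_k\Psi(x_k,y_k)-T_K\Psi(x,\hat y_K)
\le R^2-\frac12\norm{x-x_K}^2-\frac12\norm{x_0-z}^2-\frac12\sum_{k=1}^K\norm{x_k-x_{k-1}}^2 .
\]
By the choice of $y_0$,
\begin{equation}\label{first}
\Psi(x_0,y)-\Psi(x_0,y_0)\le\ip{y-y_0}{F(x_0)-F(z)}\le2L\norm{x_0-z}.
\end{equation}
Also $2L\tau_0\norm{x_0-z}\le\frac12R^2+\frac12\norm{x_0-z}^2$. Combining these estimates with Theorem~\ref{thm:core} and \eqref{budget} proves \eqref{master}.

At $(x,y)=(x^*,y^*)$ the first term of \eqref{master} is nonnegative, so \eqref{S} gives
\begin{equation}\label{movement}
\norm{x^*-x_K}^2+\sum_{k=1}^K\norm{x_k-x_{k-1}}^2\le8R^2 .
\end{equation}
Now assume $T_K<T$. Call an index $k\in\{1,\dots,K\}$ \emph{long} if $\tau_k\norm{x_k-x_{k-1}}\ge r/2$. At every other index, $\tau_k=2\tau_{k-1}$. Let $j$ be the first long index, or $j=K+1$ if there is none. Then $(2^j-1)\tau_0<T$. Summing a geometric series after each long index and using \eqref{movement}, we get
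\[
\sum_{k=j}^K\tau_k^{-2}\le\frac43\sum_{k\text{ long}}\tau_k^{-2}\le\frac43\cdot\frac4{r^2}\cdot8R^2\le\frac{64R^2}{r^2}.
\]
H\"older's inequality yields
\[
K+1-j\le\Big(\sum_{k=j}^K\tau_k\Big)^{2/3}\Big(\sum_{k=j}^K\tau_k^{-2}\Big)^{1/3}\le4\Big(\frac{TR}r\Big)^{2/3}.
\]
Together with $j<\log_2(1+T/\tau_0)$, this shows that $K<N$.
\end{proof}

\begin{proposition}\label{prop:search}
Each search ends after $\cO(\ln n)$ trials. The algorithm stops at some $K\le N$, and the number of its oracle calls is
\begin{equation}\label{count}
\cO(N\ln n)=\cO\Big(\Big(\frac{SLR}\eps\Big)^{2/3}\ln^{4/3}n+\ln^2n\Big).
\end{equation}
\end{proposition}

\begin{proof}
By induction and Proposition~\ref{prop:estimate}, it suffices to treat the search at an index $k\le N$ with $T_{k-1}<T$. All trial values are at most $2T$, and \eqref{movement} gives $\norm{x_j-x^*}^2\le8R^2$ for $j<k$. We bound from below the length of every interval $[\tau_-,\tau_+]$ that occurs in the bisection.

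Since $x^*$ minimises $\Phi(\cdot,y^*)$, we have $\Phi(x^*,y)-\Phi(x,y)\le2L\norm{x-x^*}$ for all $y\in\Delta$. Thus \eqref{prox1}, applied at $x^*$, gives $\norm{x(\tau)-x_{k-1}}^2\le8R^2+4L^2\tau^2$. In particular $\chi(\tau)\le3R\tau$ for $\tau\le\tau_0$. As $\chi(\tau_+)>r$, it follows that
\[
\tau_+\ge\tau_{\min}:=\min\{\tau_0,\ r/(3R)\}.
\]

Suppose now that $\tau_->0$, and write $\tau_+=(1+\eta)\tau_-$. Put $\theta:=sA_{k-1}\xi$ and $\Gamma(y):=P(x_{k-1})-\Psi(x_{k-1},y)\ge0$. Then $y(\tau_\pm)=\E Y_\pm$, where $Y_\pm$ minimises $Q_{k-1}+\sigma\tau_\pm\Gamma-\ip{\cdot}{\theta}$. Applying Lemma~\ref{lem:entropy}(a) to both problems and using Pinsker's inequality, we obtain
\[
\norm{Y_+-Y_-}_1^2\le\sigma(\tau_+-\tau_-)\big(\Gamma(Y_-)-\Gamma(Y_+)\big)\le\eta\,\sigma\tau_-\Gamma(Y_-).
\]
Comparing $Y_-$ with $y^*$ gives
\[
\sigma\tau_-\Gamma(Y_-)\le\sigma\tau_-\Gamma(y^*)+Q_{k-1}(y^*)-\min Q_{k-1}+2\norm\theta_\infty .
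\]
Since $y^*$ maximises $\Psi(x^*,\cdot)$, all $j<k$ and $y\in\dom g$ satisfy
\[
\Psi(x_j,y)-\Psi(x_j,y^*)\le2L\norm{x_j-x^*}\le6LR .
\]
By \eqref{sizes}, the sum of the last two terms in \eqref{alg-Q} varies by at most $1$ over $\Delta$. Consequently
\[
\Gamma(y^*)\le6LR,\qquad Q_{k-1}(y^*)-\min Q_{k-1}\le S^2+6\sigma LRT+N .
\]
Finally $\E\norm\theta_\infty\le2m\ell$. Taking expectations, we arrive at
\[
\norm{y(\tau_+)-y(\tau_-)}_1^2\le\eta B,\qquad B:=S^2+18\sigma LRT+N+4m\ell .
\]
Inequality \eqref{prox2} and the monotonicity property stated after it now give
\[
\chi(\tau_+)\le(1+\eta)^2\chi(\tau_-)+4LT^2\big(\sqrt{\eta B}+2\vartheta\big).
\]
Let $\eta_0:=\min\{\frac15,\ B^{-1}(r/(32LT^2))^2\}$. If $\eta\le\eta_0$, the right side is less than $\frac34r+\frac18r+\frac18r=r$, which is impossible. Hence $\eta>\eta_0$.

Every interval therefore has length at least $\tau_{\min}\eta_0/2$, also when $\tau_-=0$. The initial length is at most $2T$. The identities $\sigma LRT=4S^2LR/\eps$ and $LT^2/r=16sS(LR/\eps)^2$ show that $T/(\tau_{\min}\eta_0)$ is bounded by a fixed power of $n$. So there are $\cO(\ln n)$ trials. Each trial uses one proximal call, and each accepted step one evaluation of $h$ and $F$.
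\end{proof}

\subsection{Convergence results}

\subsubsection{Proximal oracle}

The gap evaluated at a single saddle point can vanish far from the solutions, as pointed out in \cite{Ouyang}. We therefore bound the gap uniformly over a ball.

\begin{theorem}\label{thm:main}
Let $0<\eps\le LR$. Run SOAProx with $Q_0=\omega$, $S^2=\ln m$ and the parameters of Section~\ref{sec:steps}. It stops after
\[
\cO\Big(\Big(\frac{LR}\eps\Big)^{2/3}\ln^{5/3}\frac{mLR}\eps\Big)
\]
oracle calls, and
\[
P(\hat x_K)-P^*\le\max_{y\in\dom g}\Psi(\hat x_K,y)-\inf_{\norm{x-z}\le R}\Psi(x,\hat y_K)\le\eps .
\]
\end{theorem}

\begin{proof}
The first inequality follows from $\Psi(x^*,\hat y_K)\le P^*$. Since $\omega(y)-\min\omega\le\ln m$ on $\Delta$, the right side of \eqref{master} is at most $4R^2$. Dividing by $T_K\ge4R^2/\eps$ gives the second inequality. Finally, $N=\cO((\ell SLR/\eps)^{2/3})$, $\ell S=\cO(\ln n)$ and $\ln n=\cO(\ln(mLR/\eps))$, so Proposition~\ref{prop:search} gives the number of calls.
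\end{proof}

\begin{remark}\label{rem:sampling}
With exact expectations the algorithm is deterministic. One can instead take for $\tilde y_k$ the mean of $M$ independent samples of the maximiser in \eqref{alg-y}. Its expected $\ell_1$-error is at most $\sqrt{m/M}$. Both $1/\vartheta$ and the total number of trials are bounded by fixed powers of $n$. By Markov's inequality and a union bound, polynomially many samples in $n$ give an $\eps$-solution with probability at least $1-1/n$. Each sample solves an explicit convex program over $\Delta$ and needs no oracle call.
\end{remark}

\subsubsection{Minimisation oracle}

Theorem~\ref{thm:core} does not depend on how the points $x_k$ are produced. It therefore applies also to a solver that accepts no proximal term.

\begin{theorem}\label{thm:min}
Suppose that $\dom h$ has diameter at most $D>0$, and let $z\in\dom h$ and $K\ge1$. Replace the proximal steps of SOAProx by
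\[
x_k\in\argmin_x\Phi(x,y_k),\qquad k=0,\dots,K,
\]
and take $Q_0=\omega$, $\tau_k=1$, $r=D$, $\sigma=1/(48LD)$ and $\ell=\sqrt{2\ln(mK)}$. Then
\[
\max_{y\in\dom g}\Psi(\hat x_K,y)-\inf_{x\in\cH}\Psi(x,\hat y_K)\le\frac{\big(50+96\ln(mK)\big)LD}{K+1}.
\]
If the minimisations have errors of at most $\eps'$ in function value, the bound increases by $\eps'$.
\end{theorem}

\begin{proof}
Assumption~\ref{A1} holds, $Kme^{-\ell^2/2}=1$ and $\frac\sigma2(sLr)^2=48LD\ln(mK)$. Theorem~\ref{thm:core} and \eqref{first} give, for all $y\in\dom g$,
\[
(K+1)\Psi(\hat x_K,y)\le\sum_{k=0}^K\Psi(x_k,y_k)+2LD+48LD\big(\ln m+1+\ln(mK)\big).
\]
For every $x$ we have $\Psi(x_k,y_k)\le\Psi(x,y_k)+\eps'$. By concavity, the sum is at most $(K+1)(\Psi(x,\hat y_K)+\eps')$.
\end{proof}

\section{Strongly convex and strongly concave settings}\label{sec:strong}

In this section $P$ is convex with a known modulus $\mu\ge0$, which holds for instance if $h$ is. We also assume that $g-\nu\omega$ is convex on $\Delta$ for a known $\nu\ge0$. For $\nu>0$ this is more restrictive than the Euclidean strong convexity assumed in \cite{BCS}.

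\subsection{Preliminary considerations}

Strong concavity allows us to build $Q_0$ from an approximate solution, and so to decrease $S$.

\begin{proposition}\label{prop:halve}
Let $\bar x$ be a $2\eps$-solution, and put $S^2:=\min\{\ln m,\,2\eps/\nu\}$, with $S^2:=\ln m$ if $\nu=0$. Then an $\eps$-solution can be computed with the number of oracle calls given in \eqref{count}.
\end{proposition}

\begin{proof}
If $S^2=\ln m$, take $Q_0=\omega$ and argue as in Theorem~\ref{thm:main}. Otherwise take the admissible function $Q_0:=-\Psi(\bar x,\cdot)/\nu$. Then
\[
Q_0(y)-\min Q_0=\frac{P(\bar x)-\Psi(\bar x,y)}\nu .
\]
Since $\Psi(\bar x,y^*)\ge P^*$, condition \eqref{S} holds. Put $T':=1/(\sigma\nu)=R^2/(2\eps)$. At termination, \eqref{master} with $x=x^*$ gives, for all $y\in\dom g$,
\[
T_K\big(\Psi(\hat x_K,y)-P^*\big)+T'\big(\Psi(\bar x,y)-P^*\big)\le3R^2+T'\big(P(\bar x)-P^*\big)\le4R^2 .
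\]
By convexity and $T_K\ge4R^2/\eps$, the point $(T_K\hat x_K+T'\bar x)/(T_K+T')$ is an $\eps$-solution.
\end{proof}

\subsection{Convergence results}

\begin{theorem}\label{thm:strong}
Let $0<\eps\le LR$, and define
\[
\mathcal C:=
\begin{cases}
L^2R^2/(\nu\eps)&\text{if }\mu=0,\ \nu>0,\\
L^2/(\mu\eps)&\text{if }\mu>0,\ \nu=0,\\
L^2/(\mu\nu)&\text{if }\mu>0,\ \nu>0.
\end{cases}
\]
Let $\bar n:=m+(LR+\nu)/\eps$, increased by $L^2/(\mu\eps)$ if $\mu>0$. Then SOAProx with restarts finds an $\eps$-solution with $\cO\big((1+\mathcal C^{1/3})\ln^3\bar n\big)$ oracle calls.
\end{theorem}

\begin{proof}
Put $\eps_j:=2^{-j}LR$. Theorem~\ref{thm:main} provides an $\eps_0$-solution with $\cO(\ln^2m)$ calls. In stage $j\ge1$, Proposition~\ref{prop:halve} turns the current $\eps_{j-1}$-solution $\bar x$ into an $\eps_j$-solution. We stop once $\eps_j\le\eps$. There are $\cO(\ln\bar n)$ stages, and $\eps_j>\eps/2$ in each of them.

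If $\mu=0$, each stage uses the original centre $z$ and radius $R_j:=R$. If $\mu>0$, then $\frac\mu2\norm{\bar x-x^*}^2\le2\eps_j$, and we use the centre $\bar x$ and the radius $R_j:=2\sqrt{\eps_j/\mu}$. In the three cases, $(SLR_j/\eps_j)^2$ is at most
\[
\frac{2L^2R^2}{\nu\eps_j},\qquad\frac{4L^2\ln m}{\mu\eps_j},\qquad\frac{8L^2}{\mu\nu},
\]
respectively. In every stage $\ln n=\cO(\ln\bar n)$. By \eqref{count}, a stage costs $\cO((1+\mathcal C^{1/3})\ln^2\bar n)$ calls.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The first bound is a version of \cite[Theorem 5.1]{KS} for our oracle. We follow the orthogonal chain construction used there. Taking vertices of cube sections in place of Gaussian vectors gives a short proof.

\begin{proposition}\label{prop:lower}
For every deterministic method making at most $K$ oracle calls, there is an instance of \eqref{problem} with $\cH=\R^{2(K+1)}$, $m=8(K+1)$, $h=0$, $g=\delta_\Delta$, $z=0$ and affine $F$ on which its output $\hat x$ satisfies
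\[
P(\hat x)-P^*\ge\frac{LR}{3(K+1)^{3/2}}.
\]
\end{proposition}

\begin{proof}
Let $J:=K+1$. We will choose orthonormal vectors $u_1,\dots,u_J\in\R^{2J}$ and pairwise orthogonal vectors $v_1,\dots,v_J\in[-1,1]^{4J}$ with $\norm{v_j}^2\ge2J$. Given these, put $t_0(x):=R/\sqrt J$, $t_j(x):=\ip{u_j}{x}$ and
\[
G(x):=\frac L{2\sqrt J}\sum_{j=1}^J\big(t_j(x)-t_{j-1}(x)\big)v_j,\qquad F:=(G,-G).
\]
Each component of $F$ is $L$-Lipschitz. The function $P=\norm{G}_\infty$ vanishes at $x^*=\frac R{\sqrt J}\sum_ju_j$, which has norm $R$ and forms a saddle point with the uniform weights.

We may assume that exactly $K$ calls are made. Let $x^k$ be the point in the $k$-th call. Put $q^k:=y'-y''$ if this is a proximal call with weights $(y',y'')$, and $q^k:=0$ otherwise. Treat the output as $x^J$, with $q^J:=0$. Once $(x^k,q^k)$ is known, choose a unit vector $u_k$ orthogonal to $x^1,\dots,x^k,u_1,\dots,u_{k-1}$. Choose $v_k$ as a vertex of
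\[
[-1,1]^{4J}\cap\{q^1,\dots,q^k,v_1,\dots,v_{k-1}\}^\perp .
\]
Both choices involve at most $2J-1$ linear equations. Hence $u_k$ exists, and at least $2J$ coordinates of $v_k$ equal $\pm1$.

For $j\ge k$ we have $t_j(x^k)=0$ and $\ip{q^k}{v_j}=0$. Thus $G(x^k)$ and the affine function $\ip{q^k}{G(\cdot)}$ depend only on vectors that have already been chosen. The $k$-th call can therefore be answered consistently with the final instance.

Since $t_J(\hat x)=0$, orthogonality and the Cauchy--Schwarz inequality give
\[
P(\hat x)^2\ge\frac{\norm{G(\hat x)}^2}{4J}\ge\frac{L^2}{8J}\sum_{j=1}^J\big(t_j(\hat x)-t_{j-1}(\hat x)\big)^2\ge\frac{L^2R^2}{8J^3}.\qedhere
\]
\end{proof}

\begin{remark}
The exponent $1/3$ in Theorem~\ref{thm:strong} cannot be lowered either. In the construction above let $\eps:=LR/(8J^{3/2})$. Take $h=\frac\mu2\norm\cdot^2$ with $\mu=\eps/R^2$, or $g=\nu\omega$ with $\nu=\eps/\ln m$, or both. The calls can be answered from the same information, and there is still a minimiser of norm at most $R$. An $\eps$-solution of the modified problem is a $\frac52\eps$-solution of the original one, so $K$ calls do not suffice. In each case $\mathcal C=\cO(J^3\ln m)$.
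\end{remark}

For Theorem~\ref{thm:min} we use the simplex example known from the analysis of the Frank--Wolfe method \cite{Jaggi}.

\begin{proposition}
Consider a deterministic method that knows $F$ and a point $z\in\dom h$, and accesses $h$ only through $K$ calls, each returning a minimiser of $\Phi(\cdot,y)$ and its value. There is an instance with $m=2(K+1)$ and $\dom h$ of diameter at most $D$ on which, for suitable oracle answers,
\[
P(\hat x)-P^*\ge\frac{LD}{3(K+1)}.
\]
\end{proposition}

\begin{proof}
Take $\cH=\R^m$, $F(x)=Lx$, $g=\delta_\Delta$ and $h=\delta_X$ with $X=\frac D{\sqrt2}\Delta$. Let $z$ be a vertex of $X$, and answer every call with a vertex. Let $X'$ be the convex hull of $z$ and the answers. The same answers are valid for $h=\delta_{X'}$, and if $\hat x\notin X'$ the error on that instance is infinite. If $\hat x\in X'$, it has at most $K+1$ nonzero coordinates. Its error for $h=\delta_X$ is then at least $\frac{LD}{\sqrt2}\big(\frac1{K+1}-\frac1m\big)\ge\frac{LD}{3(K+1)}$.
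\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Classification with minimax group fairness}

Let $G_1,\dots,G_m$ be groups of labelled examples $(a,b)\in\R^d\times\{\pm1\}$. The problem considered in \cite[Section 5.3]{BCS} is to minimise $\max_if_i$, where
\[
f_i(x)=\frac1{|G_i|}\sum_{(a,b)\in G_i}\max\{0,\,1-b\ip{a}{x}\}.
\]
If all feature vectors have norm at most one, we can take $L=1$. A proximal call trains one weighted support vector machine with a shifted regulariser. By Theorem~\ref{thm:main}, the worst group loss can be brought within $\eps$ of its minimum with $\tO((R/\eps)^{2/3})$ such trainings. The bound is logarithmic in the number of groups and independent of the dimension and of the group sizes. If the routine only minimises weighted losses over a fixed closed convex set of diameter $D$, Theorem~\ref{thm:min} solves the problem over that set with $\tO(D/\eps)$ trainings.

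\subsection{Convex programs with many nonsmooth constraints}

Consider minimising $h(x)$ subject to $f_i(x)\le0$ for $i=1,\dots,m$. Suppose that there is a solution $x^*$ within distance $R$ of $z$, with a Lagrange multiplier of $\ell_1$-norm at most $\Lambda-1$. Apply Theorem~\ref{thm:main} to the functions $0,\Lambda f_1,\dots,\Lambda f_m$, with $g$ the indicator function of the simplex. Then $P^*=h(x^*)$ and
\[
P(x)=h(x)+\Lambda\max_i\,(f_i(x))_+\ge h(x^*)+\max_i\,(f_i(x))_+ .
\]
Hence $\tO((\Lambda LR/\eps)^{2/3})$ proximal steps on the Lagrangian give a point whose objective error and constraint violations are at most $\eps$. If $h$ and the $f_i$ are separable over blocks of variables, each of these steps splits into independent subproblems. The same bound then counts the coordination rounds of a Lagrangian decomposition.

\end{document}
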